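# Distributed Scheduling with Time Windows within a Factor of 2 + ε

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distributed scheduling problem of Panconesi and Sozio. Each processor owns a job, with time windows, lengths and profits, that can run on some of the resources. A resource runs one job at a time, without preemption, and processors that share a resource can communicate. The aim is a schedule of maximum profit. Panconesi and Sozio gave a $(20+\epsilon)$-approximation, later improved to $4+\epsilon$, in a number of rounds that is a product of three logarithms.

For every fixed $\epsilon>0$ we obtain a $(2+\epsilon)$-approximation, with probability $1-\eta$, in $O(\log\Delta/\log\log\Delta+\log(1/\eta))$ rounds. Here $\Delta$ is a known bound on the number of jobs that can use one resource. For constant $\eta$ this number of rounds is optimal. A deterministic variant takes $O(\log^3\Delta\,\log^2 n)$ rounds, where $n$ bounds the size of the network. Local computation is polynomial in the number of ways to schedule the jobs. Messages have logarithmic length when each job has one window, length and profit, and processors know which resources they share with each neighbour.

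**Keywords:** Distributed Algorithms, Scheduling, Primal-Dual, Multiplicative Weights

## 1. INTRODUCTION

This paper improves both the approximation guarantee and the running time for a scheduling problem introduced in the distributed setting by Panconesi and Sozio [1].

Informally, processors compete for shared resources (definitions are in § 2). A job may be placed on any resource available to its processor, within one of its time windows. Its length and profit may depend on the placement. Jobs on the same resource must not overlap, and we want to maximize the total profit. The network is synchronous, and two processors are neighbours if they share a resource. Local computation must take polynomial time.

The algorithm of [1] is a $(20+\epsilon)$-approximation that runs in
$$O\Big(\frac{T_{\rm MIS}}{\epsilon}\,\log\frac{L_{\max}}{L_{\min}}\,\log\frac{P_{\max}}{P_{\min}}\Big)$$
rounds. Here $L$ and $P$ refer to lengths and profits, and $T_{\rm MIS}$ is the time to find a maximal independent set in a conflict graph. Chakaravarthy, Roy and Sabharwal [2] lowered the ratio to $4+\epsilon$ in the same time. To our knowledge this is the best published ratio with short messages. The sequential algorithm behind both papers has ratio 2 [3, 4].

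We reach ratio $2+\epsilon$. Suppose that all processors know a bound $\Delta$ on the number of jobs that can use one resource, and a bound $n$ on the names of jobs and resources. The running times are as follows.

- A randomized algorithm takes $O\big(\frac{\log\Delta}{\epsilon\log\log\Delta}+\epsilon^{-6}\log\frac1\eta\big)$ rounds. Its output is always feasible, and it attains the ratio with probability at least $1-\eta$. For fixed $\epsilon$ and $\eta$ this is optimal, even among algorithms with unbounded messages and any constant ratio. For fixed $\epsilon$ and $\eta=1/n$ it is $O(\log n)$.
- A deterministic algorithm takes $O\big(\epsilon^{-6}\log^3(\Delta/\epsilon)\log^2 n\big)$ rounds.

Lengths and profits have disappeared from these bounds. The dependence on $\epsilon$, on the other hand, is worse than in [1, 2]. Messages are logarithmic in the case for which [1] bounds them, namely one window, length and profit per job, with shared resources known to neighbours.

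There are two ingredients. The first computes a nearly optimal fractional schedule. A potential function bounds the *total* progress over all iterations, which lets us run multiplicative weights with a very large step. The second converts the fractional schedule into an integral one. Each resource runs the sequential primal-dual algorithm on a sample of its jobs, and the fractional schedule gives it a local test of whether the sample was good enough. Each resource pushes on the stack only once, so one time variable per instance suffices, where [1, 2] need three.

**Related work:** We know of no published sequential ratio below 2 for arbitrary profits. Better ratios are known for unit profits [5, 6, 7]. With unbounded messages and unbounded local computation, packing integer programs can be $(1+\epsilon)$-approximated in $\tilde O(\log n/\epsilon)$ rounds [8]. Running [3] inside the clusters of a low-diameter decomposition gives expected ratio $2+\epsilon$ in $O(\log n/\epsilon)$ rounds, again with unbounded messages. The bound $O(\log\Delta/\log\log\Delta)$ was achieved for vertex cover in [9] and for matching in [10]. Our lower bound is a direct reduction to that of [11].

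We borrow several tools. The distributed stack is from [1], and the rule for raising dual variables is from [3, 4]. The fractional stage combines Frank–Wolfe steps on a smoothed objective with multiplicative weights [12]; see [13] for smoothing in parallel LP solvers. Slicing profits into levels is familiar from online allocation [14]. Testing a sampled interval at its start time is used in [15]. The derandomization adapts the local rounding of [16], with the defective colourings of [17, 18].

## 2. PRELIMINARIES

Let $\mathcal N$ be the set of jobs and $\mathcal R$ the set of resources. As in [1], a job $j$ is represented by the set $A_j$ of its *instances*, that is, the ways to schedule it. An instance $I$ has a resource, an integer interval $[s(I),e(I)]$ and a positive integer profit $p(I)$. We write $t\in I$ when $s(I)\le t\le e(I)$. Let $A_j(r)$ be the set of instances of $j$ on resource $r$, and let $A(r)=\bigcup_jA_j(r)$. If $A_j(r)\neq\emptyset$, we call $j$ a job of $r$ and $r$ a resource of $j$.

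Two instances *conflict* if they belong to the same job, or if they are on the same resource and share a point. A schedule is a set of instances without conflicts. Let $OPT>0$ be the maximum profit of a schedule. An $\alpha$-approximation is a schedule of profit at least $OPT/\alpha$.

We identify a job with its processor. A processor with several jobs runs one copy of the protocol for each. In a round, a job *broadcasts* one message to all jobs with which it shares a resource. A job knows which resources it shares with each neighbour. This knowledge is also implicit in [1], where the conflict graph is computed from windows and lengths alone.

Names of jobs and resources lie in $\{1,\dots,n\}$, and every resource has at most $\Delta$ jobs. Both $n$ and $\Delta$ are known. We may assume that $\Delta$ is a power of two and $16\le\Delta\le n$. The *description* of a job is any encoding of $A_j$, such as a window, a length and a profit. Polynomial time means polynomial in $n$, in $1/\epsilon$ and in the size of the list of all instances.

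Fix $0<\epsilon\le1$ and $0<\eta\le1/2$. Choose $\gamma\in(\epsilon/100,\epsilon/50]$ such that $1/\gamma$ is a power of two, and let $d=\Delta/\gamma$. We write $z^+=\max\{z,0\}$ and $x(A)=\sum_{I\in A}x_I$.

## 3. IP AND LP FORMULATIONS

Schedules are the 0–1 solutions of the following program.
$$\max\sum_Ip(I)\,x_I\tag{LP}$$
$$\sum_{I\in A(r):\,t\in I}x_I\le1\quad\text{for all }r,t,\tag{1}$$
$$x(A_j)\le1\quad\text{for all }j,\qquad x\ge0.\tag{2}$$
It suffices to impose (1) at start times. The dual has variables $u_j,v^r_t\ge0$ and a constraint $u_j+\sum_{t\in I}v^r_t\ge p(I)$ for each $I\in A_j(r)$.

The integrality gap is 2 [19]. Indeed, take unit profits, one job with $m$ disjoint instances, and a second job with one instance covering them all. Then $OPT=1$, while (LP) has value $2-1/m$.

Let $\mathcal Q_r$ be the feasible region of (LP) when only the instances in $A(r)$ are present.

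**Definition 1 (Levels).** Let $\theta_1<\dots<\theta_k$ be the profits occurring in the description of $j$, and let $\theta_0=0$. Job $j$ has $k$ *levels*. The level $\ell=(j,h)$ has weight $a_\ell=\theta_h-\theta_{h-1}$. An instance $I\in A_j$ *reaches* $\ell$ if $p(I)\ge\theta_h$. The instances on $r$ that reach $\ell$ form the set $D_\ell(r)$.

The profit of an instance is the total weight of the levels it reaches. We will replace constraint (2) by a smooth reward for each level, using the functions
$$\psi(s)=\max\{1,s\}^{-1/\gamma},\qquad\varphi(s)=\int_0^s\psi(s')\,ds'.$$
The function $\varphi$ is concave, $\varphi(s)=s$ on $[0,1]$, and
$$\varphi(s)\le\min\{1,s\}/(1-\gamma).\tag{3}$$

## 4. THE DISTRIBUTED ALGORITHM

First, every job broadcasts its description. It ranks its resources by the best profit it can obtain on each, breaking ties by name. It keeps the first $d$ and deletes its instances on the others. To announce this, it broadcasts the name and best profit of the last resource kept. Resources left without instances are discarded. From now on (LP) refers to the remaining instances, and $\Lambda$ is its optimum. The symbol $OPT$ still refers to the original input.

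We describe resources as if they could compute. Every action of a resource $r$ will be a fixed deterministic function of the messages broadcast by its jobs. These jobs are mutually adjacent, so each of them can keep an identical copy of the state of $r$. In particular, a job knows the state of all its resources.

### 4.1 The fractional stage

Resource $r$ keeps a vector $(x_I)_{I\in A(r)}$ in $\mathcal Q_r$. For each level $\ell$ of each of its jobs, it also keeps a *share* $X_{\ell r}\le x(D_\ell(r))$ and a *cap* $w_{\ell r}>0$. Initially $x=0$, $X=0$ and $w_{\ell r}=1/d$. The *load* of a level is $X_\ell=\sum_rX_{\ell r}$. Let $\tilde X_\ell$ be the load rounded up to a multiple of $\gamma^2$, and let $\pi_\ell=\psi(\tilde X_\ell)$. Set
$$K=\lceil\sqrt{\ln d}\,\rceil,\qquad T=\Big\lceil\frac{\ln d+6K/\gamma^2}{\gamma\ln(1+K)}\Big\rceil .$$
The stage has $T$ iterations, each made of three steps.

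**Step 1.** Resource $r$ computes $c_r=\sum_\ell a_\ell\pi_\ell X_{\ell r}$. Let $b_r$ be $(1+4\gamma)c_r$ rounded up to a multiple of $\gamma/d$. Define the polytope
$$Z_r=\{(z,\mu,\zeta):\ 0\le\mu\le1,\ z\in\mu\mathcal Q_r,\ 0\le\zeta_\ell\le z(D_\ell(r))\text{ for all }\ell\}.$$
The resource solves the linear program
$$G_r=\max\Big\{\sum_\ell a_\ell\pi_\ell\zeta_\ell-b_r\mu:\ (z,\mu,\zeta)\in Z_r,\ \zeta_\ell\le w_{\ell r}\text{ for all }\ell\Big\}.\tag{4}$$
It also computes an optimal dual solution. We write the multiplier of the constraint $\zeta_\ell\le w_{\ell r}$ as $a_\ell g_{\ell r}$.

**Step 2.** With the optimal $(z,\mu,\zeta)$, the resource sets
$$x_I\leftarrow(1-\gamma^2\mu)x_I+\gamma^2z_I,\qquad X_{\ell r}\leftarrow(1-\gamma^2\mu)X_{\ell r}+\gamma^2\zeta_\ell.\tag{5}$$

**Step 3.** Let $\bar g_{\ell r}$ be $g_{\ell r}$ rounded down to a multiple of $1/T$. Let $\nu_\ell$ be $1+K\sum_rw_{\ell r}\bar g_{\ell r}$ rounded up to a multiple of $1/T$. Every job broadcasts $\nu_\ell$ and the new $\tilde X_\ell$ for each of its levels. The caps become
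$$w_{\ell r}\leftarrow w_{\ell r}(1+K\bar g_{\ell r})/\nu_\ell.\tag{6}$$

These steps preserve membership in $\mathcal Q_r$, the bound $X_{\ell r}\le x(D_\ell(r))$, and the inequality $\sum_rw_{\ell r}\le1$.

After the last iteration, every job with $x(A_j)>1$ *trims* its variables. Let $\theta$ be the largest profit such that its instances of profit at least $\theta$ have mass at least 1. Variables of smaller profit are set to zero. Variables of profit $\theta$ are multiplied by the factor that would bring the total mass to 1, rounded down to a multiple of $\gamma/d$. The job broadcasts $\theta$ and this factor.

The resulting $x$ is feasible for (LP) and stays fixed afterwards. Let $W$ be its value, and let $y_{jr}=x(A_j(r))$.

### 4.2 The pushing and popping stages

Each job keeps a dual variable $u_j$, initially 0. Each resource is *open* at first and may later *close*. The *residual* of $r$ is
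$$\rho_r=\sum_j\sum_{I\in A_j(r)}x_I\,(p(I)-u_j)^+ .$$
Let $\beta=\gamma^4/32$. Let $\alpha_{jr}$ be $\min\{1,y_{jr}/\gamma^3\}$ rounded up to a multiple of $1/d$. Since $\sum_ry_{jr}\le1$ and a job has at most $d$ resources,
$$\sum_r\alpha_{jr}\le2/\gamma^3.\tag{7}$$

**Definition 2 (Proposal).** A *seed* is a string of $\lambda=\log_2(1/\beta)+3\log_2d$ bits. It determines the proposal of an open resource $r$ as follows.

The resource is *awake* if the first $\log_2(1/\beta)$ bits are zero. Otherwise its proposal is empty. The other bits give a polynomial of degree at most 2 over the field with $d$ elements, which we number $0,\dots,d-1$. The jobs of $r$ are assigned distinct field elements in order of name. An awake resource *claims* $j$ if the value of the polynomial at the element of $j$ is less than $\alpha_{jr}d$.

The resource then sets all $v_t$ and $\delta_{jr}$ to 0. It scans the instances in $A(r)$ of the claimed jobs by nondecreasing end time. For $I\in A_j(r)$ it computes
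$$\delta(I)=\Big(p(I)-u_j-\delta_{jr}-\sum_{t\in I}v_t\Big)^+$$
and adds $\delta(I)$ to both $\delta_{jr}$ and $v_{e(I)}$. The instances with $\delta(I)>0$ are the *entries* of the proposal.

For a uniform seed, $r$ is awake with probability $\beta$. Given that it is awake, it claims $j$ with probability $\alpha_{jr}$, and the claims are 3-wise independent.

The pushing stage consists of $F$ phases. In each phase every open resource receives a seed and computes its proposal. A job claimed by exactly one resource *confirms* that resource by broadcasting its name. An awake resource $r$ then tests whether
$$\sum_{j\text{ confirms }r}(1+2\gamma+y_{jr})\,\delta_{jr}\ \ge\ (1-3\gamma)\rho_r.\tag{8}$$
If so, it pushes the entries of the confirming jobs on the stack, in scanning order, and closes. Each of these jobs adds $\delta_{jr}$ to $u_j$ and broadcasts the new value. If the test fails, the proposal is discarded. The entries pushed in one phase form a *layer*.

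In the randomized algorithm, $F=192\gamma^{-6}\lceil\log_2(1/\eta)\rceil$. In each phase, every job broadcasts a fresh random affine map $h$ over the field with $2^{\lambda'}$ elements, where $\lambda'=\max\{\lambda,\lceil\log_2(n+1)\rceil\}$. The seed of $r$ is the first $\lambda$ bits of $h(r)$, using the map of its job of least name. Seeds are therefore uniform and pairwise independent.

In the deterministic algorithm, $F=192\gamma^{-6}$ and the seeds are chosen by Lemma 9.

The popping stage treats the layers in reverse order. Each resource goes through its entries in the current layer in reverse order. It schedules an entry if that entry conflicts with nothing scheduled so far. A job has entries on at most one resource per layer, so the resources can work in parallel. After each layer, every job broadcasts whether it has been scheduled.

**Algorithm 1**

```
 1: exchange descriptions; every job keeps its d best resources
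 2: /* Fractional Stage */
 3: repeat T times
 4:     every resource solves (4) and applies (5)
 5:     every job broadcasts its loads and normalizers; apply (6)
 6: trim x
 7: /* Pushing Stage */
 8: repeat F times
 9:     every open resource gets a seed and computes its proposal
10:     every job claimed exactly once confirms
11:     every awake resource satisfying (8) pushes and closes
12: /* Popping Stage */
13: pop the layers in reverse order, scheduling entries without conflicts
```

## 5. ANALYSIS

We first check that little is lost by keeping only $d$ resources per job.

**Lemma 1.** $\Lambda\ge(1-\gamma)OPT$ and $|\mathcal R|\le d\Lambda$.

**Proof.** Take an optimal schedule and give value 1 to each of its surviving instances. If the scheduled instance of a job was deleted, that job has $d$ remaining resources, each with an instance at least as profitable. Give value $1/d$ to one such instance on each. Constraint (2) holds, and the left side of (1) is at most $1+\Delta/d=1+\gamma$. Dividing by $1+\gamma$ proves the first claim.

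For the second, give value $1/d$ to one instance on each resource. This is feasible and has value at least $|\mathcal R|/d$. ∎

### 5.1 The fractional stage

Define the potential $\Phi=\sum_\ell a_\ell\varphi(X_\ell)$.

**Observation 1.** *At all times $\Phi\le\Lambda/(1-\gamma)$. The final value of $\Phi$ satisfies $W\ge(1-\gamma)^2\Phi$.*

To see this, trim the current $x$ without rounding the factor. The result is feasible for (LP), and the mass reaching level $\ell$ is
$$\min\Big\{1,\sum_rx(D_\ell(r))\Big\}\ge\min\{1,X_\ell\}.$$
By (3), its value is at least $(1-\gamma)\Phi$. Before trimming, $x(A_j)\le d$. So rounding the factor costs a job at most $\gamma\theta$, out of a value of at least $\theta$.

**Observation 2.** *We have $0\le g_{\ell r}\le\pi_\ell\le1$. Moreover, every $(z,\mu,\zeta)\in Z_r$ satisfies*
$$\sum_\ell a_\ell g_{\ell r}w_{\ell r}+\sum_\ell a_\ell(\pi_\ell-g_{\ell r})\zeta_\ell-b_r\mu\le G_r.\tag{9}$$

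By strong duality, $G_r$ is the maximum of the left side of (9) over $Z_r$. Suppose that $g_{\ell r}>\pi_\ell$, and lower it to $\pi_\ell$. The maximum of the terms in $\zeta$ and $\mu$ is unchanged, because $\zeta_\ell$ can always be set to 0. The first sum strictly decreases, contradicting weak duality.

Write $G=\sum_rG_r$. Taking the zero vector in (9) gives
$$0\le\sum_{\ell,r}a_\ell g_{\ell r}w_{\ell r}\le G.\tag{10}$$
A superscript $\tau$ will denote the iteration.

**Lemma 2.** *Each iteration increases $\Phi$ by at least $(1-\gamma)\gamma^2G$. Hence $\sum_\tau G^\tau\le2\Lambda/\gamma^2$.*

**Proof.** Let $\mu_r$ and $\zeta_{\ell r}$ come from the solution of (4) at $r$. The new load $X'_\ell$ satisfies
$$X'_\ell-X_\ell=\gamma^2\sum_r(\zeta_{\ell r}-\mu_rX_{\ell r})\in[-\gamma^2X_\ell,\ \gamma^2],$$
because $\sum_r\zeta_{\ell r}\le\sum_rw_{\ell r}\le1$.

Let $m=\max\{1,X_\ell\}$, and let $s$ lie between $X_\ell$ and $X'_\ell$. Then $\max\{1,s\}\in[(1-\gamma^2)m,(1+\gamma^2)m]$ and $\max\{1,\tilde X_\ell\}\in[m,(1+\gamma^2)m]$. By Bernoulli's inequality,
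$$1-\gamma\le(1-\gamma^2)^{1/\gamma}\le\frac{\psi(s)}{\pi_\ell}\le(1-\gamma^2)^{-2/\gamma}\le\frac1{1-2\gamma}.$$
Since $(1-\gamma)(1-2\gamma)(1+4\gamma)\ge1$, the mean value theorem gives
$$\varphi(X'_\ell)-\varphi(X_\ell)\ge(1-\gamma)\gamma^2\pi_\ell\sum_r\big(\zeta_{\ell r}-(1+4\gamma)\mu_rX_{\ell r}\big).$$
Multiply by $a_\ell$, sum over $\ell$, and use $b_r\ge(1+4\gamma)c_r$. This proves the first claim. The second follows from Observation 1 and $(1-\gamma)^2\ge1/2$. ∎

The next lemma is the usual estimate for multiplicative weights. Its factor $K$ is affordable because Lemma 2 bounds $\sum_\tau G^\tau$ independently of $T$.

**Lemma 3.** *For every level $\ell$ and every resource $r$ of its job,*
$$\sum_\tau g^\tau_{\ell r}\le1+\frac{1+\ln d+K\sum_\tau\sum_{r'}w^\tau_{\ell r'}g^\tau_{\ell r'}}{\ln(1+K)}.$$

**Proof.** The cap starts at $1/d$ and ends at most 1. By (6),
$$\sum_\tau\ln(1+K\bar g^\tau_{\ell r})\le\ln d+\sum_\tau\ln\nu^\tau_\ell .$$
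By concavity, $\ln(1+K\bar g)\ge\bar g\ln(1+K)$ for $\bar g\in[0,1]$. Also $\ln\nu_\ell\le\nu_\ell-1\le K\sum_{r'}w_{\ell r'}g_{\ell r'}+1/T$. Finally, $g_{\ell r}\le\bar g_{\ell r}+1/T$. Substituting these three bounds gives the claim. ∎

**Lemma 4.** $W\ge(1-9\gamma)OPT$.

**Proof.** Let $x^*$ be optimal for (LP). Put $X^*_{\ell r}=x^*(D_\ell(r))$ and $X^*_\ell=\sum_rX^*_{\ell r}$. Then $X^*_\ell\le1$ and $\sum_\ell a_\ell X^*_\ell=\Lambda$. At the start of any iteration,
$$0\le(1-\pi_\ell)X^*_\ell\le\varphi(X_\ell)-\pi_\ell X_\ell.\tag{11}$$
Indeed, if $X_\ell\le1$ then $\pi_\ell=1$ and all three terms vanish. Otherwise $\varphi(X_\ell)\ge1+\psi(X_\ell)(X_\ell-1)\ge1+\pi_\ell(X_\ell-1)$, so the right side is at least $1-\pi_\ell$.

Summing (11) with weights $a_\ell$ shows that $\sum_rc_r\le\Phi$ and
$$\sum_\ell a_\ell\pi_\ell X^*_\ell\ge\Lambda-\Phi+\sum_rc_r .$$
By Lemma 1,
$$\sum_rb_r\le(1+4\gamma)\sum_rc_r+\frac{\gamma|\mathcal R|}{d}\le\sum_rc_r+4\gamma\Phi+\gamma\Lambda .$$
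Apply (9) with $z$ the restriction of $x^*$ to $A(r)$, with $\mu=1$ and with $\zeta_\ell=X^*_{\ell r}$. Summing over $r$ and using the last two bounds, we get
$$(1-\gamma)\Lambda-(1+4\gamma)\Phi\le G+\sum_{\ell,r}a_\ell X^*_{\ell r}g_{\ell r}.$$
The potential never decreases, so this remains true with $\Phi$ replaced by its final value $\Phi_f$. Now sum over the iterations. By Lemma 3, (10) and $X^*_\ell\le1$,
$$T\big[(1-\gamma)\Lambda-(1+4\gamma)\Phi_f\big]\le\Lambda\Big(1+\frac{1+\ln d}{\ln(1+K)}\Big)+\Big(1+\frac K{\ln(1+K)}\Big)\sum_\tau G^\tau .$$
By Lemma 2 and $\ln(1+K)\le K$, the right side is at most
$$\Lambda\,\frac{\ln d+6K/\gamma^2}{\ln(1+K)}\le\gamma T\Lambda .$$
Hence $(1+4\gamma)\Phi_f\ge(1-2\gamma)\Lambda$, and so $\Phi_f\ge(1-6\gamma)\Lambda$. Observation 1 and Lemma 1 complete the proof. ∎

### 5.2 The pushing and popping stages

Let $S$ be the sum of $\delta(I)$ over the entries on the stack. By construction $S=\sum_ju_j$. Let $\rho$ be the sum of the residuals of the open resources. Note that $\rho$ never increases.

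**Lemma 5.** *After any number of phases, popping the stack gives a schedule of profit at least $S$. In particular, $S\le OPT$.*

**Proof.** The output is a schedule by construction. Let $I\in A_j(r)$ be on the stack. Let $\mathcal C(I)$ consist of $I$ and the earlier entries on the stack that conflict with it. When $I$ was scanned,
$$p(I)=\delta(I)+u_j+\delta_{jr}+\sum_{t\in I}v_t .$$
An earlier entry $J$ of job $j$ contributes $\delta(J)$ to $u_j+\delta_{jr}$. Any other $J\in\mathcal C(I)\setminus\{I\}$ lies on $r$. It belongs to the same proposal, since $r$ pushes only once. Thus $e(J)\le e(I)$, and as $J$ overlaps $I$ we have $e(J)\in I$. So $J$ contributes $\delta(J)$ to the last sum. It follows that $p(I)\ge\sum_{J\in\mathcal C(I)}\delta(J)$.

Every entry lies in $\mathcal C(I)$ for some scheduled $I$. Summing over the scheduled instances proves the lemma. ∎

The next lemma explains test (8) and is the source of the factor 2.

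**Lemma 6.** *After any number of phases, $(1-3\gamma)W\le(2+2\gamma)S+\rho$.*

**Proof.** Let $W_r=\sum_{I\in A(r)}p(I)x_I$. At any time,
$$W_r\le\rho_r+\sum_jy_{jr}u_j .$$
For an open resource, use this inequality with the current values.

For a closed resource, use it at the start of the phase in which the resource closed, and combine it with (8). The term $y_{jr}\delta_{jr}$ in (8) matches the increase of $u_j$ in that phase, and $u_j$ never decreases. So, with the current values of $u$,
$$(1-3\gamma)W_r\le(1+2\gamma)S_r+\sum_jy_{jr}u_j,$$
where $S_r$ is the contribution of $r$ to $S$.

Now sum over all resources, using $\sum_ry_{jr}\le1$ and $\sum_ju_j=S$. ∎

It remains to show that $\rho$ becomes small. Fix the state at the start of a phase. For an open resource $r$, let $m_{jr}$ be the indicator that $r$ claims $j$, and let
$$U_r=\sum_j(1+2\gamma+y_{jr})\delta_{jr}.$$
The quantities $m_{jr}$, $\delta_{jr}$ and $U_r$ depend only on the seed of $r$. They are zero when $r$ is not awake.

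**Lemma 7.** *For a uniform seed, $\mathbb E[U_r\mid r\text{ awake}]\ge(1-\gamma)\rho_r$.*

**Proof.** Condition on $r$ being awake, and drop the subscript $r$ from $m$, $\alpha$, $y$ and $\delta$. We may restrict attention to jobs with $y_j>0$, since the others are never claimed and add nothing to $\rho_r$. If $\alpha_j<1$ then $y_j/\alpha_j\le\gamma^3$. In all cases $y_j/\alpha_j\le y_j+\gamma^3$.

Let $o_j(t)$ be the mass, under $x$, of the instances in $A_j(r)$ that contain $t$. Then $o_j(t)\le y_j$ and $\sum_jo_j(t)\le1$. For $I\in A_j(r)$ define
$$Y_I=\sum_{j'\ne j}\Big(\frac{m_{j'}}{\alpha_{j'}}-1\Big)\,o_{j'}(s(I)).$$
Given $m_j=1$, the other claims are pairwise independent. So $Y_I$ has conditional mean 0 and conditional variance at most
$$\sum_{j':\,\alpha_{j'}<1}\frac{o_{j'}(s(I))^2}{\alpha_{j'}}\le\gamma^3 .$$
By Chebyshev's inequality, $\Pr[Y_I>\gamma\mid m_j=1]\le\gamma$.

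Call $I$ *good* if $m_j=1$ and $Y_I\le\gamma$. Set $\hat x_I=x_I/\alpha_j$ if $I$ is good, and $\hat x_I=0$ otherwise. Writing $p'(I)=(p(I)-u_j)^+$, we obtain
$$\mathbb E\sum_{I\in A(r)}\hat x_Ip'(I)\ge(1-\gamma)\rho_r.\tag{12}$$

Fix a time $t$ contained in some good instance. Among the good instances containing $t$, let $I\in A_j(r)$ start last. All of them contain $s(I)$. Their total mass under $\hat x$ is therefore at most
$$\sum_{j'}o_{j'}(s(I))+Y_I+\Big(\frac1{\alpha_j}-1\Big)o_j(s(I))\le1+\gamma+\gamma^3 .$$

After the scan, every instance $I\in A_j(r)$ of a claimed job satisfies $p'(I)\le\delta_j+\sum_{t\in I}v_t$. Also $\sum_tv_t=\sum_j\delta_j$. Hence
$$\sum_I\hat x_Ip'(I)\le\sum_j(y_j+\gamma^3)\delta_j+(1+\gamma+\gamma^3)\sum_j\delta_j\le U_r .$$
Together with (12), this proves the lemma. ∎

We measure the benefit of a choice of seeds, and the conflicts it causes, by
$$B=\sum_{r\text{ awake}}\big(U_r-(1-3\gamma)\rho_r\big),\qquad C=\sum_j\sum_{r\ne r'}\delta_{jr}m_{jr'}.$$
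The inner sum in $C$ is over ordered pairs of open resources of $j$.

**Lemma 8.** *For any seeds, the phase increases $S$ by at least $(B-3C)/3$. For uniform, pairwise independent seeds, $\mathbb E[B-9C]\ge\gamma\beta\rho$.*

**Proof.** Let $U'_r$ be the left side of (8). Its coefficients are at most 3. A job claimed by $r$ fails to confirm only if another resource also claims it. So $\sum_r(U_r-U'_r)\le3C$. Three times the increase of $S$ is at least
$$\sum_{r\text{ closes}}U'_r\ \ge\sum_{r\text{ awake}}\big(U'_r-(1-3\gamma)\rho_r\big)\ \ge\ B-3C,$$
since the resources that fail the test contribute negative terms to the middle sum.

Let $\bar U=\mathbb E\sum_rU_r$. By Lemma 7, $\bar U\ge(1-\gamma)\beta\rho$. By pairwise independence and (7),
$$\mathbb E\,C\le\frac{2\beta}{\gamma^3}\sum_{j,r}\mathbb E\,\delta_{jr}\le\frac\gamma{16}\,\bar U .$$
Therefore
$$\mathbb E[B-9C]\ge(1-\gamma)\bar U-(1-3\gamma)\beta\rho\ge\big((1-\gamma)^2-(1-3\gamma)\big)\beta\rho\ge\gamma\beta\rho.\qquad∎$$

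**Lemma 9.** *Seeds with $B-3C\ge\gamma\beta\rho$ can be found deterministically in $O(\lambda^3\log^2n)$ rounds, using messages of $O(\lambda+\log P_{\max})$ bits.*

**Proof.** We fix the seeds of all open resources one bit position at a time. Let $B_i$ and $C_i$ be the expectations of $B$ and $C$ when $i$ positions are fixed and all other bits are independent and uniform. With $\kappa=3(1+1/\lambda)^{\lambda-i-1}$, we will ensure that
$$B_{i+1}-\kappa C_{i+1}\ge B_i-\kappa(1+1/\lambda)C_i.\tag{13}$$
Chaining these inequalities gives $B_\lambda-3C_\lambda\ge B_0-9C_0$, and Lemma 8 applies.

Encode the next bit of $r$ as $\sigma_r=\pm1$. Once it is fixed, the conditional expectations of $\delta_{jr}$ and $m_{jr}$ have the form $\bar\delta_{jr}+\sigma_r\delta'_{jr}$ and $\bar m_{jr}+\sigma_rm'_{jr}$. Both are nonnegative for either sign, so $|\delta'_{jr}|\le\bar\delta_{jr}$ and $|m'_{jr}|\le\bar m_{jr}$. Resource $r$ finds these numbers by enumerating its $2^\lambda=\mathrm{poly}(\Delta/\gamma)$ seeds. Expanding the products,
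$$B_{i+1}-\kappa C_{i+1}=B_i-\kappa C_i+\sum_rh_r\sigma_r-\kappa\sum_{\{r,r'\}}\omega'(r,r')\sigma_r\sigma_{r'},\tag{14}$$
where
$$\omega'(r,r')=\sum_j(\delta'_{jr}m'_{jr'}+\delta'_{jr'}m'_{jr}).$$
Resource $r$ can compute the coefficient $h_r$ once each of its jobs has broadcast $\sum_{r'}\bar\delta_{jr'}$ and $\sum_{r'}\bar m_{jr'}$. Define $\omega$ like $\omega'$, with $\bar\delta,\bar m$ in place of $\delta',m'$. Then $|\omega'|\le\omega$ and $\sum_{\{r,r'\}}\omega(r,r')=C_i$.

Next we colour the resources. Let $q$ be the least prime with $q\ge\lambda\lceil\log_2(n+1)\rceil$. Let $f_r$ be the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of the name of $r$. Two of these polynomials agree on at most $q/\lambda$ points. By averaging, some $\xi_r\in\mathbb F_q$ satisfies
$$\sum_{r'\ne r:\ f_{r'}(\xi_r)=f_r(\xi_r)}\omega(r,r')\le\frac1\lambda\sum_{r'\ne r}\omega(r,r').$$
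To let resources find such a point, we spend $q^2$ rounds. For each $(\xi,\xi')\in\mathbb F_q^2$, every job broadcasts the sums of $\bar\delta_{jr'}$ and of $\bar m_{jr'}$ over its open resources $r'$ with $f_{r'}(\xi)=\xi'$. Resource $r$ then takes the colour $(\xi_r,f_r(\xi_r))$. The pairs of equal colour have total weight $\omega$ at most $C_i/\lambda$.

Finally, we go through the $q^2$ colours in order, one per round. A resource of the current colour chooses its sign so that
$$\sigma_r\Big(h_r-\kappa\sum_{r'\text{ of earlier colour}}\omega'(r,r')\sigma_{r'}\Big)\ge0 .$$
For this it needs only the sums of $\sigma_{r'}\delta'_{jr'}$ and of $\sigma_{r'}m'_{jr'}$ over earlier colours, which each job broadcasts. These choices account for all sign-dependent terms of (14) except the pairs of equal colour. Those pairs contribute at least $-\kappa C_i/\lambda$. This proves (13).

Each position takes $O(q^2)=O(\lambda^2\log^2n)$ rounds. Every number sent is a multiple of $2^{-\lambda}$ of absolute value at most $dP_{\max}$. ∎

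**Lemma 10.** *After the pushing stage, $\rho\le\gamma\,OPT$. This holds always for the deterministic algorithm, and with probability at least $1-\eta$ for the randomized one.*

**Proof.** Consider a phase that starts with $\rho>\gamma\,OPT$. By Lemmas 8 and 9, it increases $S$ by at least $\gamma\beta\rho/3\ge\gamma^6OPT/96$. In the randomized case this holds in expectation.

Take a block of $192\gamma^{-6}$ phases, starting from any state. Let $\chi$ be the probability that $\rho>\gamma\,OPT$ at its end. Since $\rho$ never increases, each phase of the block starts with $\rho>\gamma\,OPT$ with probability at least $\chi$. Since $S$ never decreases, its expected increase over the block is at least $2\chi\,OPT$. Lemma 5 gives $\chi\le1/2$.

In the deterministic case $\chi\in\{0,1\}$, so $\chi=0$. In the randomized case there are $\lceil\log_2(1/\eta)\rceil$ blocks, and the claim follows. ∎

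### 5.3 Messages, running time and optimality

In the fractional stage a job sends two numbers per level. The number $\tilde X_\ell$ is a multiple of $\gamma^2$ and is at most $d$. The number $\nu_\ell$ is a multiple of $1/T$ and is at most $K+1$. Each takes $O(\log(\Delta/\epsilon))$ bits. Apart from the description, every other message consists of a constant number of names, field elements, integers at most $P_{\max}$, trimming factors, or numbers from Lemma 9.

Local computation is polynomial. The coefficients of (4) are built only from the input and from the rounded values $\tilde X$, $b$, $\bar g$ and $\nu$. Their lengths are therefore bounded by a fixed polynomial throughout, and so are the lengths of basic optimal solutions. Each $x_I$ and $X_{\ell r}$ is a sum of at most $T$ products of $O(T)$ such numbers.

**Theorem 1.** *Let $0<\epsilon\le1$ and $0<\eta\le1/2$. In the model of § 2, the distributed scheduling problem has the following algorithms, both with polynomial local computation.*

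*(a) A randomized algorithm that always outputs a schedule, is a $(2+\epsilon)$-approximation with probability at least $1-\eta$, and takes*
$$O\Big(\frac{\log\Delta}{\epsilon\log\log\Delta}+\frac{\log(1/\eta)}{\epsilon^6}\Big)\ \text{rounds.}$$

*(b) A deterministic $(2+\epsilon)$-approximation that takes $O(\epsilon^{-6}\log^3(\Delta/\epsilon)\log^2n)$ rounds.*

*The first message of a job is its description. If the job has $k$ distinct profits, each later message has $O(k\log(\Delta/\epsilon)+\log n+\log P_{\max})$ bits. For jobs with one window, length and profit, all messages have $O(\log e_{\max}+\log P_{\max}+\log(n/\epsilon))$ bits, where $e_{\max}$ is the largest end time.*

**Proof.** Suppose that $\rho\le\gamma\,OPT$, as provided by Lemma 10. Lemmas 4 and 6 give
$$(2+2\gamma)S\ge(1-3\gamma)(1-9\gamma)OPT-\gamma\,OPT\ge(1-13\gamma)OPT .$$
Since $\gamma\le\epsilon/50$ and $\epsilon\le1$, we have $(2+2\gamma)/(1-13\gamma)\le2+\epsilon$. By Lemma 5, the output has profit at least $OPT/(2+\epsilon)$.

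Each iteration of the fractional stage takes one round. Using $\sqrt{\ln d}/\gamma^3\le(\ln d)/\gamma+\gamma^{-5}$ and $d=\Delta/\gamma$, we get
$$T=O\Big(\frac{\log\Delta}{\gamma\log\log\Delta}+\gamma^{-5}\Big).$$
A phase takes $O(1)$ rounds in (a) and $O(\lambda^3\log^2n)$ rounds in (b), where $\lambda=O(\log(\Delta/\epsilon))$. Popping takes $F$ rounds. ∎

For fixed $\epsilon$ and $\eta$, the bound in (a) cannot be improved. We use the following theorem of Kuhn, Moscibroda and Wattenhofer [11]. Any algorithm that approximates maximum matching within a constant factor in expectation needs $\Omega(\log\Delta/\log\log\Delta)$ rounds on some graphs of maximum degree $\Delta$. This holds even with randomization and unbounded messages.

**Proposition 1.** *Any algorithm that always outputs a schedule, and achieves a constant ratio with constant probability, needs $\Omega(\log\Delta/\log\log\Delta)$ rounds. This holds even with unit profits, unit lengths and unbounded messages.*

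**Proof.** Let $H$ be a graph of maximum degree $\Delta$. Create a job and a resource for every vertex. The job of a vertex has one unit-profit instance on the resource of each neighbour, and all instances use the same interval. Every resource has at most $\Delta$ jobs, and $OPT$ is at least the size of a maximum matching of $H$. A round of the scheduling algorithm can be simulated by two rounds in $H$, after $O(1)$ rounds of setup.

A schedule is a set of arcs along edges of $H$ in which all in-degrees and out-degrees are at most one. Let every vertex flip a fair coin, and keep the arcs that go from heads to tails. They form a matching whose expected size is a quarter of the profit. So we obtain a constant-factor approximation of maximum matching in expectation, and the bound of [11] applies. ∎
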